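\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{A Self-Tuning Multiple Access Protocol Achieving Full Throughput and Minimum Long-Run Delay under Unknown Bernoulli Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ buffered users who share a slotted collision channel with ternary feedback. Arrivals are independent and Bernoulli, with fixed unknown rates that sum to $1-\eps<1$. The CIMA protocol of Ouyang and Teneketzis guarantees delay at most $2N/\eps$ in this system.

We construct a deterministic Self-Tuning Multiple Access (STMA) protocol with three properties.
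(i) It is throughput optimal.
(ii) At every such rate vector, its long-run average delay is exactly the minimum over all protocols for this channel, including randomized protocols that know the rates.
(iii) This minimum lies between two explicit expressions that depend on a trimmed sum of cube roots of the arrival variances, and not otherwise on $N$. The two expressions agree up to absolute constants in their coefficients and in their trimming level.
For example, for Zipf rates with exponent $\alpha\ge2$ the delay is $O(1/\eps)$ as $\eps\to0$, uniformly in $N$. STMA uses exhaustive search, and we make no claim of computational efficiency or fast convergence.
\end{abstract}

\section{Introduction}
Users of a shared channel cannot see one another's queues. What they learn about each other comes from the channel itself, and they pay for it with idle slots and collisions. When the load is high, few slots can be spent in this way. It is natural to ask how much delay this lack of information forces, and how the answer depends on the way traffic is divided among the users.

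We address these questions for the slotted collision channel. There are $N$ users with unlimited buffers and independent Bernoulli arrivals of total rate $1-\eps$. After each slot, all users are told whether it was idle, a success or a collision. They do not know the rates. For this system, Ouyang and Teneketzis \cite{OT} introduced the Common Information-Based Multiple Access (CIMA) protocol, showed that it is throughput optimal, and gave the bound $2N/\eps$ on its long-run average delay. This bound charges the same price for every user, however little traffic the user has, and it is not accompanied by a lower bound.

In this paper we give a single protocol, STMA, whose long-run average delay cannot be improved at any supportable rate vector. We then bound that delay from both sides at each rate vector.

\subsection*{Related Work}
CIMA is based on the common information approach of \cite{NMT}. A latency bound with the same leading term $2N/\eps$ holds for round robin against leaky-bucket adversaries \cite{ACKR}. Superlinear polynomial backoff is also stable at every load below one \cite{HLR}. At low loads the dependence on $N$ can be removed, by tree algorithms \cite{Cap,TM} or, for loads below $1/e$, by the protocol of \cite{GMPS}.

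Combinations of scheduling and contention have a long history. An early one serves one large carrier-sensing user alongside many small ALOHA users \cite{SK}. Mohan et al.\ \cite{MCVK} design hybrid protocols and prove that cyclic exhaustive service is a delay-optimal polling policy for equal rates. In their model the users sense whether the current transmitter is empty without spending a slot, which is not possible here. For two users with unit buffers and shared actions, optimal strategies are studied in \cite{Mah}, and near-optimal strategies are learned in \cite{AM}.

We use several existing ideas. Estimating parameters in rare forced trials and then acting on the estimates is standard in adaptive control \cite{KV}. Fair bits are extracted by von Neumann's method \cite{vN}. Mendelson and Kuang \cite{MK} show, for load balancing, that a queue can be tracked to within $x$ at a message frequency of order $x^{-2}$. The same trade-off produces the cube-root rule of Miller and Orr \cite{MO}. Our upper bound uses this trade-off, the tree algorithm, and Kingman's second moment argument \cite{Kin}. Our lower bound uses Molle's genie \cite{Mol}, which names two participants of each collision.

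\subsection*{Contributions of the Paper}
All results concern the Bernoulli model of Section \ref{sec:model}, with total rate $\rho=1-\eps\in(0,1)$.

First, STMA is throughput optimal (Theorem \ref{thm:thr}) and attains the minimum long-run average delay at every rate vector (Theorem \ref{thm:opt}). Thus neither knowledge of the rates nor randomization can lower the long-run delay. STMA uses the same information as CIMA. Unlike CIMA, it allows collisions and needs an exhaustive search.

Second, let $v_n$ be the variance of the arrivals to user $n$ in one slot, let $v=\sum_nv_n$, and define
\begin{equation}\label{eq:psi}
\Psi(\delta)=\min\Big\{\Big(\sum_{n\in S}v_n^{1/3}\Big)^{3/2}:\ S\subseteq\{1,\dots,N\},\ \sum_{n\notin S}v_n\le\delta\Big\}.
\end{equation}
Up to absolute constant factors, the minimum average backlog lies between
\[
\frac v\eps+\frac{\Psi(12\eps)}{\sqrt\eps}\qquad\text{and}\qquad\frac v\eps+\frac{\Psi(\eps/12)}{\sqrt\eps}
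\]
(Theorem \ref{thm:size}). The quantity $\Psi$ acts as an effective number of users. It never exceeds $N$, and it can stay bounded as $N\to\infty$. For Zipf rates with exponent $\alpha>1$ and small $\eps$ the two bounds match, and the optimal delay has the centralized order uniformly in $N$ exactly when $\alpha\ge2$ (Corollary \ref{cor}).

\subsection*{Organization}
Section \ref{sec:model} sets up the problem, Section \ref{sec:prot} defines STMA, and Section \ref{sec:an} proves the three theorems. Section \ref{sec:cmp} evaluates the bounds for specific traffic patterns, and Section \ref{sec:con} concludes. The lemmas are proved in Appendices A--F.

\subsection*{Notation}
Processes carry time as a subscript and the user as a superscript. Parameters of a user carry a subscript. We write $X_{s:t}$ for $(X_s,\dots,X_t)$, $x^+$ for $\max(x,0)$, and $\|X\|_2$ for $(\E X^2)^{1/2}$. The letter $C$ denotes absolute constants. The letter $c$ denotes finite constants that may depend on $N$ and the rates. Outside Section \ref{sec:cmp}, the $O(\cdot)$ and $o(\cdot)$ terms below may also depend on $N$ and the rates.

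\section{System Model and Objective}\label{sec:model}
\subsection{System Model}
The model is that of \cite{OT}. Slots are numbered $t=0,1,\dots$. User $n\in\{1,\dots,N\}$ holds $Q^n_t$ packets at the start of slot $t$, with $Q^n_0=0$. The total backlog is $Q_t=\sum_nQ^n_t$. A nonempty user either transmits a packet ($U^n_t=1$) or stays silent ($U^n_t=0$). An empty user stays silent. The common feedback $F_t$ is $0$, $1$ or $e$ when zero, one or several users transmit. After the transmissions, user $n$ receives $A^n_t$ packets, where the $A^n_t$ are independent Bernoulli variables with means $\lambda_n$. Hence
\begin{equation}\label{eq:dyn}
Q^n_{t+1}=Q^n_t-U^n_t\one_{\{F_t=1\}}+A^n_t .
\end{equation}

Users know $N$ and their own indices. A \emph{deterministic protocol} $g$ has the form
\[
U^n_t=g^n_t(A^n_{0:t-1},F_{0:t-1}).
\]
These arguments determine the user's own queue lengths and past actions. A \emph{randomized protocol} is a deterministic protocol drawn at random, independently of the arrivals. This covers both private and shared coins.

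For $\lambda=(\lambda_1,\dots,\lambda_N)$ put
\[
\rho=\sum_n\lambda_n,\qquad\eps=1-\rho,\qquad v_n=\lambda_n(1-\lambda_n),\qquad v=\sum_nv_n .
\]
Since $1-\lambda_n\ge\eps$,
\begin{equation}\label{eq:var}
\eps\lambda_n\le v_n\le\lambda_n,\qquad \eps\rho\le v\le\rho .
\end{equation}

\subsection{Stability and Throughput Optimality}
As in \cite{OT}, the system is \emph{stable} if the queues are bounded in probability, that is, $\sup_t\PP(Q_t>x)\to0$ as $x\to\infty$. Let $\Lambda=\{\lambda:0<\rho<1\}$. We leave out $\rho=0$, where no packet ever arrives. A protocol is \emph{throughput optimal} if it makes the system stable at every $\lambda\in\Lambda$.

\subsection{Queueing Delay}
The average backlog under $g$ is
\[
Q^g_{avg}(\lambda)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E^{\lambda,g}[Q_t].
\]
Following Little's law, the delay is defined as $Q^g_{avg}(\lambda)/\rho$. The \emph{cost} of a set of slots is the sum of $Q_t$ over those slots.

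\subsection{Objective}
We seek one throughput optimal protocol, not depending on $\lambda$, that minimizes $Q^g_{avg}(\lambda)$ at all $\lambda\in\Lambda$ simultaneously. We also want to know the size of the minimum.

\section{The Self-Tuning Multiple Access (STMA) Protocol}\label{sec:prot}
\subsection{Preliminaries}
The users need a way to return to a commonly known state. A \emph{flush} provides it, and proceeds in rounds. In the first slot of a round, every nonempty user transmits. If the feedback is $0$, the slot is called \emph{clean} and the flush is over. Otherwise users $1,\dots,N$ take turns. Each one sends, one per slot, the packets that it held at the start of the round and still holds. It then stays silent for one slot, which passes the turn. The next round starts after the last turn.

Slot $0$ also counts as clean. Whether slot $t$ is clean is determined by the arrivals before $t$, and in a clean slot all queues are empty. So the system restarts at a clean slot exactly as it started at slot $0$, and all users know this by the end of that slot.

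A \emph{block of length $M$} is a deterministic protocol for slots $0,\dots,M-1$. There are finitely many such blocks, and all are silent in slot $0$. A \emph{cycle} runs a block, with a clean slot as its slot $0$, and then runs a flush. The clean slot that ends the flush belongs to the next cycle. A cycle whose block has length $1$ is \emph{blank}. A blank cycle has length $1$ with probability $\prod_n(1-\lambda_n)\in(0,1)$.

For a block $g$ of length $M$ and any $\lambda\in[0,1]^N$, define
\[
J_M(g,\lambda)=\E^{\lambda,g}\Big[\sum_{t=0}^{M-1}Q_t+Q_M^2\Big].
\]
The last term accounts for the flush that follows the block.

\subsection{The STMA Protocol}
STMA runs in phases $k=1,2,\dots$. Phase $k$ uses $M=2^k$ and has four steps.
\begin{enumerate}
\item \emph{Estimation.} For each $n$, run $M^6$ cycles of the block of length $2$ in which only user $n$ may transmit, and does so in the second slot if it has a packet. Let $\hat\lambda_n$ be the fraction of these second slots with feedback $1$.
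\item \emph{Coin tossing.} Produce $7k$ bits. For each bit, run pairs of blank cycles until exactly one cycle of a pair has length $1$. The bit records which one. From the bits form integers $I\in\{M^6,\dots,2M^6-1\}$ and $I'\in\{0,\dots,M-1\}$ by binary expansion.
\item \emph{Service.} Let $\hat g$ be the first block of length $M$, in a fixed order, that minimizes $J_M(\cdot,\hat\lambda)$. Run $I$ cycles of $\hat g$.
\item \emph{Padding.} Run $I'$ blank cycles.
\end{enumerate}
All of $\hat\lambda$, $I$, $I'$ and $\hat g$ are functions of the feedback. Hence STMA is a deterministic protocol that does not depend on $\lambda$. The numbers $I$ and $I'$ spread out the starting time of the next phase. This is what turns a bound on time averages into stability at every time.

\section{Performance Analysis of the STMA Protocol}\label{sec:an}
Fix $\lambda\in\Lambda$. After three preliminary lemmas, we treat throughput and then delay.

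\subsection{Preliminary Results}
\begin{lemma}\label{lem:flush}
A flush that starts with $q$ packets has expected length and expected cost at most $cq^2$, not counting its final clean slot.
\end{lemma}
\begin{proof}See Appendix \ref{app:flush}.\end{proof}

With minima taken over blocks of length $M$, let
\[
V_M=\min_g\E^{\lambda,g}\sum_{t=0}^{M-1}Q_t,\qquad W_M=\min_gJ_M(g,\lambda),\qquad Q^*(\lambda)=\liminf_{M\to\infty}\frac{V_M}M .
\]
The first $M$ of a sequence of blank cycles cover $M$ slots, so Lemma \ref{lem:flush} gives $V_M\le cM$ and $Q^*<\infty$. The next lemma says that the terminal penalty is asymptotically free. This needs proof, because a protocol with small mean backlog need not have a small second moment.

\begin{lemma}\label{lem:window}
Both $V_M/M$ and $W_M/M$ converge to $Q^*(\lambda)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:window}.\end{proof}

\begin{lemma}\label{lem:phase}
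The phases of STMA, each viewed from its own first slot, are independent. In phase $k$, with $M=2^k$, the following hold.
\begin{enumerate}
\item[(a)] Given $(I,I')$, and uniformly in their values, steps 1, 2 and 4 have expected length and cost $O(M^6)$. Each service cycle has expected length $O(M)$ and expected cost $M(Q^*+o(1))$.
\item[(b)] The length $\ell_k$ of the phase satisfies $\ell_k\ge M^7$ and $\max_y\PP(\ell_k=y)\le cM^{-7}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:phase}.\end{proof}

\subsection{Throughput Optimality}
\begin{theorem}\label{thm:thr}
STMA makes the system stable at every $\lambda\in\Lambda$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:phase}(a), phase $k$ has expected length and cost at most $c2^{7k}$. It starts at time $S_k=\ell_1+\dots+\ell_{k-1}$, which is independent of the phase itself. For $k\ge2$, independence and Lemma \ref{lem:phase}(b), applied to $\ell_{k-1}$, give $\max_y\PP(S_k=y)\le c2^{-7k}$. This also holds for $k=1$ after enlarging $c$. Therefore, for all $k$ and $t$,
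\begin{equation}\label{eq:onephase}
\E\big[Q_t\one_{\{t\text{ is in phase }k\}}\big]=\sum_{s\ge0}\PP(S_k=t-s)\,\E\big[Q_{S_k+s}\one_{\{s<\ell_k\}}\big]\le c .
\end{equation}

Let $k_t$ be the least $k\ge1$ with $2^{7k}>t$. Slot $t$ lies in a phase numbered at most $k_t$. By Markov's inequality, it lies in a phase numbered at most $k_t-j$ with probability at most $c2^{7(k_t-j)}/(t+1)\le c'2^{-7j}$. Applying \eqref{eq:onephase} to the at most $j$ remaining phases gives
\[
\sup_t\PP(Q_t>x)\le c'2^{-7j}+cj/x .
\]
Let $x\to\infty$ and then $j\to\infty$.
\end{proof}

\subsection{Delay Performance}
\begin{theorem}\label{thm:opt}
For every $\lambda\in\Lambda$ and every deterministic or randomized protocol $g$, which may be designed for this $\lambda$,
\[
Q^{\rm STMA}_{avg}(\lambda)=Q^*(\lambda)\le Q^g_{avg}(\lambda).
\]
\end{theorem}
\begin{proof}
On its first $T$ slots, any protocol is a mixture of blocks, so its expected cost there is at least $V_T$. Hence $Q^g_{avg}\ge Q^*$ for every $g$, including STMA.

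For the reverse inequality, fix $T$ and condition on the numbers $I,I'$ of all phases. List the service cycles in order, and stop at the first one at which their block lengths sum to at least $T$. Under the conditioning this is a fixed cycle, in some phase $k$, and slots $0,\dots,T-1$ are over by its end. Since $2^{7(k-1)}\le T$, we have $2^k\le2T^{1/7}$.

By Lemma \ref{lem:phase}(a), steps 1, 2 and 4 of phases $1,\dots,k$ have expected cost $O(T^{6/7})$. Fix $\eta>0$. Outside a fixed number of initial phases, each service cycle has expected cost at most $Q^*+\eta$ times its block length. The listed block lengths sum to at most $T+2^k$. Thus, uniformly in the conditioning,
\[
\E\sum_{t<T}Q_t\le(Q^*+\eta)(T+2T^{1/7})+O(T^{6/7})+c_\eta .
\]
Divide by $T$, let $T\to\infty$, and then let $\eta\to0$.
\end{proof}

The next theorem gives the size of this minimum in terms of the function $\Psi$ of \eqref{eq:psi}.

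\begin{theorem}\label{thm:size}
There is an absolute constant $C$ such that, for every $N$ and every $\lambda\in\Lambda$,
\[
\max\Big\{\frac v{2\eps},\ \frac{\Psi(12\eps)}{120\sqrt\eps}\Big\}\ \le\ Q^*(\lambda)\ \le\ C\Big(\frac v\eps+\frac{\Psi(\eps/12)}{\sqrt\eps}\Big).
\]
\end{theorem}

The idea is as follows. A fraction $\eps$ of the slots deliver no packet, and this budget must be divided among the users. A user with share $w_n$ can correct the others' view of its queue about once in $1/w_n$ slots. Its arrivals fluctuate by about $\sqrt{v_n/w_n}$ in that time, and its queue must absorb the fluctuation. Minimizing $\sum_n\sqrt{v_n/w_n}$ produces the cube roots. Users of total rate a small multiple of $\eps$ can instead be served by contention, which produces the trimming.

By Theorem \ref{thm:opt}, the upper bound may be proved with a randomized protocol that knows $\lambda$. That protocol merges several streams of slot requests, and the following lemma controls the merged queue.

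\begin{lemma}\label{lem:mux}
Consider finitely many independent sequences $(X^i_t)_{t\ge0}$ of nonnegative integer random variables. Suppose that sequence $i$, cut into consecutive frames of length $T_i$, has i.i.d.\ frames. Let $r_i=\E[\sum_{t<T_i}X^i_t]/T_i$, and assume that
\[
\Big\|\max_{0\le u\le T_i}\Big|\sum_{t<u}X^i_t-r_iu\Big|\Big\|_2\le\kappa_i,\qquad\sum_ir_i\le1-2a,\qquad a>0 .
\]
Let $L_0=0$ and $L_{t+1}=(L_t+\sum_iX^i_t-1)^+$. Then for every $T\ge1$,
\[
\frac1T\sum_{t<T}\E L_t\le2\sum_i\kappa_i+\frac5{2a}\sum_i\frac{\kappa_i^2}{T_i}+a .
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:mux}.\end{proof}

\begin{lemma}\label{lem:upper}
For each $\lambda\in\Lambda$ there is a randomized protocol $g$ with $Q^g_{avg}(\lambda)\le C\big(v/\eps+\Psi(\eps/12)/\sqrt\eps\big)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

The last lemma shows that every deterministic protocol divides the budget in the way described above, whether or not it uses collisions.

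\begin{lemma}\label{lem:lower}
Let $g$ be deterministic with $Q^g_{avg}(\lambda)<\infty$. There are $w_n\ge0$ with $\sum_nw_n\le3\eps$ such that, for $S=\{n:v_n>0,\ w_n\le v_n/4\}$, we have $w_n>0$ on $S$ and
\[
Q^g_{avg}(\lambda)\ge0.015\sum_{n\in S}\sqrt{v_n/w_n}.
\]
\end{lemma}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
The upper bound follows from Theorem \ref{thm:opt} and Lemma \ref{lem:upper}.

By \eqref{eq:dyn}, $Q_t$ dominates the centralized queue given by $\bar Q_0=0$ and $\bar Q_{t+1}=(\bar Q_t-1)^++\sum_nA^n_t$. The mean of $\bar Q_t$ increases to its stationary value, which is $\rho/2+v/(2\eps)$ by the discrete-time Pollaczek--Khinchine formula. Hence $Q^*\ge v/(2\eps)$.

Now apply Lemma \ref{lem:lower} to STMA. We have $\sum_{n\notin S}v_n\le4\sum_nw_n\le12\eps$. By \eqref{eq:psi} and H\"older's inequality,
\[
\Psi(12\eps)\le\Big(\sum_{n\in S}v_n^{1/3}\Big)^{3/2}\le\Big(\sum_{n\in S}\sqrt{\frac{v_n}{w_n}}\Big)\Big(\sum_{n\in S}w_n\Big)^{1/2}\le\frac{Q^*\sqrt{3\eps}}{0.015}\le120\sqrt\eps\,Q^* .\qedhere
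\]
\end{proof}

\begin{remark}\label{rem:gap}
Because the trimming levels differ, the two sides of Theorem \ref{thm:size} are not within a constant factor at every $\lambda$. The optimum is itself this sensitive to $\eps$. For equal rates, the theorem gives a delay bounded in $N$ when $\rho\le1/13$, and a delay linear in $N$ for each fixed $\rho>12/13$. Theorem \ref{thm:opt} has no such gap.
\end{remark}

\section{Comparison with the CIMA Bound}\label{sec:cmp}
Let $D^*=Q^*(\lambda)/\rho$ be the delay of STMA, which is the minimum delay. In each case below, the bound of \cite{OT} is $2N/\eps$. In this section, implied constants depend at most on $\alpha$.

\begin{corollary}\label{cor}
Let $\lambda\in\Lambda$.
\begin{enumerate}
\item[(a)] If the users outside some set of $k$ users have total rate at most $\eps/12$, then $D^*=O(1/\eps+k/\sqrt\eps)$, whatever the value of $N$. One may always take $k=N$.
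\item[(b)] Let $N\ge2$, let $\lambda_n$ be proportional to $n^{-\alpha}$ with $\alpha>1$, and let $\eps\le\eps_0(\alpha)$ for a suitable $\eps_0(\alpha)>0$. Then
\[
D^*=\begin{cases}\Theta\big(\eps^{-1}+\min\{N^{(3-\alpha)/2}\eps^{-1/2},\ \eps^{-1/(\alpha-1)}\}\big),&1<\alpha<2,\\ \Theta(\eps^{-1}),&\alpha\ge2.\end{cases}
\]
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By \eqref{eq:var} and H\"older's inequality, $\Psi(\eps/12)\le k\sqrt v\le k$. Also $v\le\rho$, and $\Psi(\eps/12)=0$ unless $\rho>1/13$. Divide the upper bound of Theorem \ref{thm:size} by $\rho$.

(b) For $\eps\le1/2$ we have $v_n=\Theta(n^{-\alpha})$, because $\lambda_n\le1/(1+2^{-\alpha})$. So $v$ and $\rho$ are $\Theta(1)$.

Let $1<\alpha\le2$ and $k=\min\{N,\eps^{-1/(\alpha-1)}\}$. Keeping the first $O(k)$ users leaves out variance at most $\eps/12$. Hence $\Psi(\eps/12)=O(k^{(3-\alpha)/2})$. Next let $m=\min\{N,\lfloor\gamma\eps^{-1/(\alpha-1)}\rfloor\}$, with $\gamma=\gamma(\alpha)>0$ small and $\eps_0$ so small that $m\ge1$. Each of the first $m$ users has variance $\Omega(m^{-\alpha})$. Any $m/2$ or more of them have total variance $\Omega(m^{1-\alpha})$, which exceeds $12\eps$ for small $\gamma$. So every set allowed in $\Psi(12\eps)$ keeps at least $m/2$ of them, and $\Psi(12\eps)=\Omega(k^{(3-\alpha)/2})$. Finally,
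\[
k^{(3-\alpha)/2}\eps^{-1/2}=\min\{N^{(3-\alpha)/2}\eps^{-1/2},\ \eps^{-1/(\alpha-1)}\},
\]
which is at most $1/\eps$ when $\alpha=2$. For $\alpha>2$ we have $v_n=O(n^{-2})$, so the upper estimate for exponent $2$ applies and gives $\Psi(\eps/12)=O(\eps^{-1/2})$.
\end{proof}

For instance, with $\alpha=3/2$ and small $\eps$, the optimal delay is of order $\eps^{-2}$ for all $N\ge\eps^{-2}$. The bound $2N/\eps$ keeps growing with $N$.

\section{Conclusion}\label{sec:con}
Under independent Bernoulli arrivals, ternary feedback is enough for one deterministic protocol to attain the minimum long-run average delay at every supportable rate vector. That minimum is governed by the trimmed sum $\Psi$ and not by the number of users. Two questions remain. One is whether exact optimality is possible with polynomial computation and a short transient. The other is to close the gap between the trimming levels in Remark \ref{rem:gap}, which would require locating the load at which delay stops being bounded in $N$.

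\appendices
\section{}\label{app:flush}
\begin{proof}[Proof of Lemma \ref{lem:flush}]
Consider a round that starts with $q\ge1$ packets. Its length is determined by the initial queues and is at most $\ell=q+N+1$. The backlog during the round is at most $q+N\ell$, so its length plus its cost is at most $(N+1)\ell^2$.

The backlog $q'$ at the start of the next round is the number of arrivals during this one. Since $\prod_n(1-\lambda_n)\ge\eps$, conditionally on the past we have
\[
\E[q'^2]\le\rho^2\ell^2+\ell,\qquad\PP(q'=0)\ge\eps^\ell .
\]
Let $f(q)=aq^2+b\one_{\{q>0\}}$, with $a=(N+2)/(1-\rho^2)$ and $b>0$. Then
\[
\E f(q')-f(q)\le a(\rho^2\ell^2+\ell-q^2)-b\eps^\ell .
\]
The first term is $-(N+2)q^2+O(q)$, so it is at most $-(N+1)\ell^2$ for all but finitely many $q$. Choose $b$ so that the whole right side is at most $-(N+1)\ell^2$ for all $q\ge1$. Summing over the rounds, the expected length plus cost of the flush is at most $f(q)\le(a+b)q^2$.
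\end{proof}

\section{}\label{app:window}
\begin{proof}[Proof of Lemma \ref{lem:window}]
Since $V_M\le W_M$, it is enough to prove $\limsup_MW_M/M\le Q^*$. We do this by imitating a randomly placed stretch of $M$ slots of a much longer optimal block. The protocols in this proof may depend on $\lambda$.

\emph{Step 1: a random stretch.} Choose $\theta_i\to\infty$ with $V_{\theta_i}/\theta_i\to Q^*$. Let $g_i$ attain $V_{\theta_i}$, and extend it by silence. Let $\tau$ be uniform on $\{0,\dots,\theta_i-1\}$ and independent of the arrivals. Under $g_i$, the laws of $Q_\tau$ have bounded means. Along a subsequence they converge to the law of an integer variable $Z$, and $\E Z\le Q^*$ by Fatou's lemma. For fixed $s$, the law of $Q_{\tau+s}$ has the same limit, because the laws of $\tau$ and $\tau+s$ are within $s/\theta_i$ in total variation.

Fix an integer $z$ with $p=\PP(Z\le z)>0$. Let $(\tilde Q_s)_{s\ge1}$ have the law of $(Q_{\tau+s})_{s\ge1}$ given $Q_\tau\le z$. For $s\le M$, this condition implies $Q_{\tau+s}\le z+NM$. Therefore
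\begin{equation}\label{eq:stretch}
\limsup_i\E\sum_{s=1}^M\tilde Q_s\le\frac{MQ^*}p,\qquad
\limsup_i\E\tilde Q_M^2\le\frac{\E[Z^2\one_{\{Z\le z+NM\}}]}p=o(M).
\end{equation}
The last step is dominated convergence, since $Z^2\one_{\{Z\le z+NM\}}/M\le(z+N)Z$.

\emph{Step 2: reaching a prescribed queue vector.} Let $r$ be a vector of nonnegative integers with $\sum_nr_n\le z$, and with $r_n=0$ whenever $\lambda_n=0$. Starting at a clean slot, numbered $0$, make the following attempt. All users are silent in slots $0,\dots,z$. In slot $z+n$, only user $n$ may transmit, and it does so if it received exactly $r_n+1$ packets in slots $0,\dots,z$. In slot $z+N+1$, every user that received a packet in slots $z+1,\dots,z+N$ transmits.

The attempt succeeds if the feedback is $1$ in slot $z+n$ for each $n$ with $\lambda_n>0$, and is $0$ in slot $z+N+1$. This has positive probability. After a failure, flush and try again. Let $\sigma_r$ be the last slot of the successful attempt. In that slot the queue vector is $r$ and nobody transmits. The event $\{\sigma_r=t\}$ depends only on the arrivals before $t$. By Lemma \ref{lem:flush} and Wald's identity, $\sigma_r$ and the cost up to $\sigma_r$ have finite means. There are finitely many $r$, so these means are at most some $c_z$, and dominated convergence gives
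\begin{equation}\label{eq:sigma}
\max_r\E[\min(\sigma_r,M)^2]=o(M).
\end{equation}

\emph{Step 3: imitation.} With shared coins, draw a fictitious past $(\tau,A_{0:\tau-1})$ from its law under $g_i$ given $Q_\tau\le z$. It determines $F_{0:\tau}$ and the queue vector $r$ left after the transmissions of slot $\tau$. Run Step 2 for this $r$, and write $\sigma=\sigma_r$. Afterwards, each user applies $g_i$ to its fictitious past, extended by its real arrivals from slot $\sigma$ on and the real feedback from slot $\sigma+1$ on. The real queues then equal the simulated ones, and $(Q_{\sigma+s})_{s\ge1}$ has the law of $(\tilde Q_s)_{s\ge1}$.

The backlog falls by at most $1$ and rises by at most $N$ per slot. Considering the cases $\sigma\le M$ and $\sigma>M$ separately, we get
\[
\sum_{t<M}Q_t\le\sum_{t\le\sigma}Q_t+\sum_{s=1}^MQ_{\sigma+s},\qquad Q_M\le Q_{\sigma+M}+N\min(\sigma,M).
\]
On its first $M$ slots this protocol is a mixture of blocks. Hence, for every $i$,
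\[
W_M\le c_z+\E\sum_{s=1}^M\tilde Q_s+2\E\tilde Q_M^2+2N^2\max_r\E[\min(\sigma_r,M)^2].
\]
Let $i\to\infty$. By \eqref{eq:stretch} and \eqref{eq:sigma}, $\limsup_MW_M/M\le Q^*/p$. Finally, $p\to1$ as $z\to\infty$.
\end{proof}

\section{}\label{app:phase}
\begin{proof}[Proof of Lemma \ref{lem:phase}]
Each cycle starts at a clean slot, so given its block it is independent of the past. A phase uses no data from earlier phases, so the phases are independent. In step 2, exchanging the two cycles of a deciding pair preserves probability, flips one bit, and changes neither the total length nor the total cost. Thus $(I,I')$ is uniform, and is independent of step 1 and of the length and cost of step 2.

(a) By Lemma \ref{lem:flush}, a cycle with a block of length $1$ or $2$ has expected length and cost $O(1)$. Steps 1, 2 and 4 therefore contribute $O(M^6)$, $O(k)$ and $O(M)$, using Wald's identity for step 2.

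Each $\hat\lambda_n$ is the mean of $M^6$ independent Bernoulli($\lambda_n$) samples, so $\E\sum_n|\hat\lambda_n-\lambda_n|\le N/(2M^3)$. The variable inside the expectation defining $J_M$ lies in $[0,2N^2M^2]$ and depends on $M$ slots of arrivals. Coupling those arrivals gives, for every block $g$,
\[
|J_M(g,\hat\lambda)-J_M(g,\lambda)|\le2N^2M^3\sum_n|\hat\lambda_n-\lambda_n| .
\]
Apply this to $\hat g$ and to a block attaining $W_M$. We obtain $\E J_M(\hat g,\lambda)\le W_M+2N^3$.

The expected cost of the block $\hat g$ thus lies between $V_M$ and $W_M+2N^3$, and its final backlog satisfies $\E Q_M^2\le W_M-V_M+2N^3$. By Lemma \ref{lem:window}, the cost is $M(Q^*+o(1))$ and $\E Q_M^2=o(M)$. By Lemma \ref{lem:flush}, the flush adds $o(M)$ to the expected length and cost.

(b) There are at least $M^6$ service cycles, each of length at least $M$, so $\ell_k\ge M^7$. Condition on step 1 and on the length of step 2. The rest of the phase has length $\Sigma_I+\Pi_{I'}$. Here $\Sigma_j$ and $\Pi_j$ are the partial sums of two infinite sequences, of service cycle lengths and of blank cycle lengths, which we may take independent of $(I,I')$.

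Fix $y$. If $\Sigma_j+\Pi_{j'}=y$ with $j'<M$, then $\Sigma_j\in[y-\Pi_M,y]$, and $j$ determines $j'$. Since $\Sigma_{j+1}-\Sigma_j\ge M$, there are at most $1+\Pi_M/M$ such pairs. Each pair is chosen with probability at most $M^{-7}$. So $\PP(\Sigma_I+\Pi_{I'}=y)\le(1+\E\Pi_1)M^{-7}$.
\end{proof}

\section{}\label{app:mux}
\begin{proof}[Proof of Lemma \ref{lem:mux}]
Consider frame $j=0,1,\dots$ of sequence $i$. Let $\Delta^i_j$ be its total minus $r_iT_i$. Let $R^i_j$ be the maximal deviation in the statement, computed in that frame, and let $\bar R^i_j=R^i_j-\E R^i_j$. Both $\Delta^i_j$ and $\bar R^i_j$ have mean zero and norm at most $\kappa_i$. Write $j_i(t)=\lfloor t/T_i\rfloor$. For $u\le s$,
\begin{align}
\sum_{t=u}^{s-1}(X^i_t-r_i)&\le R^i_{j_i(s)}+R^i_{j_i(u)}+\sum_{j=j_i(u)}^{j_i(s)-1}\Delta^i_j\nonumber\\
&=2R^i_{j_i(s)}+\sum_{j=j_i(u)}^{j_i(s)-1}(\Delta^i_j+\bar R^i_j)-\sum_{j=j_i(u)}^{j_i(s)-1}\bar R^i_{j+1}.\label{eq:tele}
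\end{align}
The sums run over exactly those frames whose last slot lies in $[u,s-1]$.

Let $\xi_t$ be the sum of $\Delta^i_j+\bar R^i_j$, and $\xi'_t$ the sum of $-\bar R^i_{j+1}$, over the frames $(i,j)$ whose last slot is $t$. Each of the two sequences consists of independent variables of mean zero. With $\beta=\sum_i\kappa_i^2/T_i$,
\[
\sum_{t<T}\E\xi_t^2\le4\beta T,\qquad\sum_{t<T}\E{\xi'_t}^2\le\beta T .
\]
Let $Z_s=\max_{0\le u\le s}\sum_{t=u}^{s-1}(\xi_t-a)$, and define $Z'_s$ in the same way from $\xi'$. Since $L_s=\max_{0\le u\le s}\sum_{t=u}^{s-1}(\sum_iX^i_t-1)$, inequality \eqref{eq:tele} gives
\[
L_s\le2\sum_iR^i_{j_i(s)}+Z_s+Z'_s .
\]
We have $Z_0=0$ and $Z_{t+1}=(Z_t+\xi_t-a)^+$, with $\xi_t$ independent of $Z_t$. Hence
\[
\E Z_{t+1}^2\le\E Z_t^2-2a\E Z_t+a^2+\E\xi_t^2 .
\]
Summing gives $T^{-1}\sum_{t<T}\E Z_t\le a/2+2\beta/a$. In the same way, $T^{-1}\sum_{t<T}\E Z'_t\le a/2+\beta/(2a)$. Adding these bounds proves the lemma.
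\end{proof}

\section{}\label{app:upper}
\begin{proof}[Proof of Lemma \ref{lem:upper}]
\emph{Step 1: tracked and pooled users.} Let $S$ attain $\Psi(\eps/12)$ and contain no user with $v_n=0$. Let $B=\sum_{n\in S}v_n^{1/3}$. For $n\in S$ put
\[
T_n=\Big\lceil\frac{40B}{\eps v_n^{1/3}}\Big\rceil,\qquad K_n=\sqrt{T_nv_n}.
\]
Since $T_n\le41B/(\eps v_n^{1/3})$,
\begin{equation}\label{eq:budget}
\sum_{n\in S}\frac1{T_n}\le\frac\eps{40},\qquad\sum_{n\in S}K_n\le\frac{7\,\Psi(\eps/12)}{\sqrt\eps}.
\end{equation}
Call $n$ \emph{tracked} if $n\in S$ and $K_n\ge1$, and \emph{pooled} otherwise. A pooled member of $S$ has $v_n<1/T_n$. So the pooled users have total variance at most $\eps/12+\eps/40$, and each has $v_n\le\eps/12$. By \eqref{eq:var} each has $\lambda_n\le1/12$, and hence $\lambda_n\le12v_n/11$. Their total rate $\mu$ therefore satisfies $\mu\le13\eps/110\le\eps/8$.

\emph{Step 2: requests.} Each tracked user generates a stream of \emph{requests}, and the pool generates one more. A request occupies one slot and carries a time stamp. A request with stamp $t$ may be served from slot $t+1$ on. Requests are served one per slot, ordered by stamp, then by stream, then by order of issue. The channel is silent when no request is available.

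In the rules below, whether a stream issues a further request with a given stamp depends only on the feedback to its earlier requests. All users therefore know which request is being served. The answer to a request with stamp $t$ depends only on that stream's coins and its arrivals up to slot $t$ in the frame containing $t$. It does not depend on when the request is served. Thus the numbers $X^i_t$ of requests of stream $i$ with stamp $t$ form independent sequences with i.i.d.\ frames.

The variable $L_t$ of Lemma \ref{lem:mux} is the number of requests with stamps below $t$ that remain after slot $t$. Let $H_t$ count the packets that arrived before slot $t$ and are delivered by requests with stamps at least $t$. Then
\begin{equation}\label{eq:split}
Q_t\le H_t+L_t+1 .
\end{equation}

\emph{Step 3: a tracked user.} User $n$ has frames of length $T_n$. Let $b(u)$ be the number of its arrivals in the first $u$ slots of a frame. Two counters, $d$ for deliveries and $m$ for misses, start each frame at $0$. In a request stamped with the $u$th slot of the frame, only user $n$ may transmit. It does so if $b(u)>d$, and then $d$ increases by one. Requests are issued as follows.
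\begin{itemize}
\item For $u<T_n$, requests are issued as long as $d+1\le\lambda_nu-K_nm$. Each idle one increases $m$ by one.
\item For $u=T_n$, requests are issued until one is idle. This delivers all remaining packets of the frame.
\end{itemize}

Let $Y=\max_{u\le T_n}|b(u)-\lambda_nu|$. Doob's inequality gives $\|Y\|_2\le2K_n$. Just before $m$ increases, $b(u)=d<\lambda_nu-K_nm$, so $K_nm\le Y$. Hence $K_nm\le Y+K_n$ throughout the frame. After the requests of a slot $u<T_n$, it follows that
\begin{equation}\label{eq:track}
\lambda_nu-Y-K_n-1\le d\le\lambda_nu .
\end{equation}
At that point $d+m$ requests have been issued. The whole frame issues $b(T_n)+m+1$, and $\E[m+1]\le\E Y/K_n+2\le4$. So $\lambda_n\le r_n\le\lambda_n+4/T_n$.

Since $K_n\ge1$, we have $m\le Y+K_n$. The number of requests up to slot $u$ of the frame therefore differs from $\lambda_nu$ by at most $2Y+K_n+1$, and from $r_nu$ by at most $2Y+K_n+5$. We may take $\kappa_n=10K_n$, which gives $\kappa_n^2/T_n=100v_n$. By \eqref{eq:track}, the user contributes at most $2Y+K_n+1$ to $H_t$, and this has mean at most $6K_n$.

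\emph{Step 4: the pool.} The pool has frames of length $T_0=\lceil40/\eps\rceil$, and all its requests are stamped with the last slot of the frame. The pooled users that received packets in the frame form a group and run the binary tree algorithm. That is, the members of a group transmit together. After a collision, each member tosses a fair coin, and the two resulting subgroups are treated in turn. After a success, the successful user sends its other packets of the frame and then leaves one request idle. After an idle request, the group is finished.

Suppose that the frame brings $P$ packets and causes $\Gamma$ collisions. It then issues $X=1+2\Gamma+P$ requests. Each collision splits its group into two nonempty parts with conditional probability at least $1/2$, and at most $P$ such splits can occur. So, given the arrivals, $\Gamma$ is stochastically dominated by a sum of $P$ independent geometric variables of mean $2$. Hence
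\[
\E[\Gamma\mid P]\le2P,\qquad\E[\Gamma^2\mid P]\le6P^2,\qquad\E P=\mu T_0\le6,\qquad\E P^2\le7\,\E P .
\]
The pool's request rate is thus $r_0\le5\mu+1/T_0\le\mu+\eps/2+\eps/40$. We may take $\kappa_0=\|X\|_2+\E X\le C$. The pool contributes at most $6$ to $\E H_t$.

\emph{Step 5: the total.} By \eqref{eq:budget}, the request rates sum to at most
\[
\rho+\frac\eps{10}+\frac\eps2+\frac\eps{40}\le1-\frac\eps3 .
\]
Lemma \ref{lem:mux} with $a=\eps/6$, together with \eqref{eq:budget} and \eqref{eq:split}, gives
\[
Q^g_{avg}\le C\big(1+v/\eps+\Psi(\eps/12)/\sqrt\eps\big).
\]
If $\rho\ge1/13$, then $1\le13v/\eps$ by \eqref{eq:var}, and the proof is complete.

Suppose that $\rho<1/13$. Then $v<\eps/12$, so $S$ is empty and all users are pooled. Also $T_0\le44$, and Lemma \ref{lem:mux} gives $\sum_{t<T}\E L_t\le CT$. Each packet of the frame ending at slot $t$ is counted in the backlog for at most $T_0+L_t+X$ slots. Here $L_t$ depends only on earlier frames, and $\E[PX]\le\E[P(1+5P)]\le36\,\E P$. The packets of this frame therefore have expected total cost at most $44\rho\,(80+\E L_t)$. Summing over the frames gives $Q^g_{avg}\le C\rho\le Cv/\eps$.
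\end{proof}

\section{}\label{app:lower}
\begin{proof}[Proof of Lemma \ref{lem:lower}]
\emph{Step 1: a finer history.} Let $G_t$ be the set of users that transmit in slot $t$, cut down to its two smallest members if it has more than two. It determines $F_t$. Each value of $G_t$ imposes separate conditions on the users. For example, $G_t=\{m,n\}$ with $m<n$ says that $m$ and $n$ transmit and that every other user below $n$ is silent. Once the feedback is fixed, a user's actions depend only on its own arrivals. So each value of $G_{0:t-1}$ is an intersection of events that each concern one user's arrivals. It follows that $U^1_t,\dots,U^N_t$ are independent given $G_{0:t-1}$.

Let $p_n=\PP(U^n_t=1\mid G_{0:t-1})$. The \emph{default} action of user $n$ is to transmit if $p_n>1/2$, and to stay silent otherwise. On histories of probability zero the default is silence. Say that $n$ \emph{deviates} in slot $t$ if its action differs from the default and at most one user below $n$ transmits. If $n$ does not deviate, then replacing its action by the default leaves $G_t$ unchanged. Let $\delta^n_t$ be the probability that $n$ deviates in slot $t$.

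\emph{Step 2: deviations waste slots.} We claim that
\begin{equation}\label{eq:dev}
\sum_n\delta^n_t\le3\,\PP(F_t\ne1).
\end{equation}
Work conditionally on $G_{0:t-1}$. Let $X$, $X_{<n}$ and $X_{-n}$ count the transmitters among all users, among those below $n$, and among those other than $n$. With $d_n=\min(p_n,1-p_n)$, the expected number of deviations is
\[
\sum_nd_n\PP(X_{<n}\le1,\ X_{-n}\ge1)+\sum_nd_n\PP(X_{-n}=0).
\]
The first sum is at most $\sum_n\PP(U^n_t=1,\ X_{<n}\le1,\ X\ge2)=2\PP(X\ge2)$.

If all $p_n\le1/2$, the second sum equals $\PP(X=1)$. In this case
\[
\PP(X=1)\le\PP(X\text{ odd})=\tfrac12\Big(1-\prod_n(1-2p_n)\Big)\le\tfrac12,
\]
so the sum is at most $\PP(X\ne1)$. Otherwise, choose $m$ with $p_m>1/2$. The term $n=m$ equals $\PP(X=0)$. Since $1-p_m<p_m$, each other term is at most the probability that exactly $m$ and $n$ transmit. Again the second sum is at most $\PP(X\ne1)$. This proves \eqref{eq:dev}.

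By \eqref{eq:dyn}, $\sum_{t<T}\PP(F_t\ne1)=\eps T+\E Q_T$. Since $Q^g_{avg}<\infty$, there are $\theta_i\to\infty$ along which $\E Q_{\theta_i}$ is bounded. Pass to a subsequence along which the limits
\[
w_n=\lim_i\frac1{\theta_i}\sum_{t<\theta_i}\delta^n_t,\qquad q_n=\lim_i\frac1{\theta_i}\sum_{t<\theta_i}\E Q^n_t
\]
exist for all $n$. Then $\sum_nw_n\le3\eps$ and $\sum_nq_n\le Q^g_{avg}$.

\emph{Step 3: without deviations, service ignores arrivals.} Fix $n$ with $v_n>0$, and consider slots $t,\dots,t+h-1$. Define an auxiliary run that agrees with the real one before slot $t$. From slot $t$ on, user $n$ always takes the default action for the auxiliary history. The other users apply $g$ to their own arrivals and the auxiliary feedback. This run only serves to define a history, so we ignore whether user $n$ has packets in it.

Let $\hat D$ count the slots of the window in which the auxiliary set is $\{n\}$. Then $Q^n_t-\hat D$ depends only on the arrivals before $t$ and the arrivals of the other users. It is therefore independent of $A=\sum_{s=t}^{t+h-1}A^n_s$. If $n$ does not deviate in the window, the two histories agree, by induction over the slots. In that case $Q^n_{t+h}=A+(Q^n_t-\hat D)$.

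For $|\phi|\le\pi$ we have $|1-\lambda_n+\lambda_ne^{\mathrm i\phi}|^2=1-4v_n\sin^2(\phi/2)\le e^{-4v_n\phi^2/\pi^2}$. Fourier inversion gives
\[
\max_y\PP(A=y)\le\frac1{2\pi}\int_{-\infty}^\infty e^{-2hv_n\phi^2/\pi^2}d\phi=\sqrt{\frac\pi{8hv_n}} .
\]
Consequently, for every integer $j\ge1$,
\[
\PP(Q^n_{t+h}<j)\le\sum_{s=t}^{t+h-1}\delta^n_s+j\sqrt{\frac\pi{8hv_n}} .
\]
Use $\E Q^n_{t+h}\ge j\,\PP(Q^n_{t+h}\ge j)$, average over $t<\theta_i-h$, and let $i\to\infty$. This yields
\begin{equation}\label{eq:qn}
q_n\ge j\Big(1-hw_n-j\sqrt{\frac\pi{8hv_n}}\Big).
\end{equation}

\emph{Step 4: choice of the window.} Let $n\in S$, and take any $w>0$ with $w_n\le w\le v_n/4$. Then $w\le1/16$. Put $h=\lceil1/(4w)\rceil$ and $j=\lfloor\frac12\sqrt{v_n/w}\rfloor\ge1$. We have $hw_n\le5/16$ and $\frac14\sqrt{v_n/w}\le j\le\sqrt{hv_n}$. Since $1-5/16-\sqrt{\pi/8}>0.06$, inequality \eqref{eq:qn} gives
\[
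q_n\ge0.015\sqrt{v_n/w}.
\]
As $q_n$ is finite, $w_n$ cannot be $0$. Take $w=w_n$ and sum over $n\in S$.
\end{proof}

\end{document}
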